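# A short proof of uniform consistency in the sparse Bradley–Terry model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Bradley–Terry model on $n$ subjects, in which the pairs are compared independent $\mathrm{Bin}(T,p_n)$ numbers of times, $T$ is fixed, and the largest ratio of merits is $M_n$. Han, Ye, Tan and Chen (2020) proved uniform consistency of the maximum likelihood estimate by growing a chain of sets of subjects. We give a short proof that uses no chain and no iteration, and whose only probabilistic tool is Bernstein's inequality. It shows that if $\delta_n=M_n\sqrt{\log n/(np_n)}$ is below a constant depending on $T$, then with probability at least $1-8n^{-3}$ the estimate exists, is unique and has maximal relative error $O(\delta_n)$. This contains their theorem in full, with a weaker hypothesis and a smaller bound. Asymptotic normality follows when $M_n^3\log n/(\sqrt n\,p_n)\to0$, which is also weaker than their condition.

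*Key words and phrases.* Bradley–Terry model, sparsity, uniform consistency, leave-one-out, maximum likelihood estimation.

## 1. Introduction

How strong is a chess player who has met only a few dozen of a million rivals? Which of two products is better, if no customer has tried both? Such questions ask for an accurate estimate of every subject in a network in which most pairs are never compared. The model of Bradley and Terry (1952) gives subject $i$ a merit $u_i>0$ and lets $i$ beat $j$ with probability

$$p_{ij}=\frac{u_i}{u_i+u_j},\qquad i,j=0,\dots,n-1.\tag{1.1}$$

We measure sparsity by the rate $p_n$ at which a pair is compared, and the spread of the merits by $M_n=\max_{i,j}u_i/u_j$.

Simons and Yao (1999) proved uniform consistency of the maximum likelihood estimate (MLE) when all pairs are compared. Han, Ye, Tan and Chen (2020) treated the sparse case. Their main result, Theorem 2.1 there, bounds the maximal relative error by $O_p(M_n^2\Delta_n)$ whenever $M_n^2\Delta_n\to0$, where

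$$\Delta_n=\sqrt{\frac{(\log n)^3}{[\log(np_n)]^2\,np_n}}.\tag{1.2}$$

Other proofs of uniform consistency fall into three groups.

The first group keeps the chain of level sets of the error. Han, Xu and Chen (2023) streamlined it, and Yang and Ma (2026) carried it to arbitrary graphs. In the present setting both obtain the rate $M_n\sqrt{(\log n)^3/(np_n)}$ when this tends to zero. For bounded $M_n$ this is larger than (1.2) by the factor $\log(np_n)$. The former authors remark that a refinement of their proof recovers the original result.

The second group perturbs the linearized estimate. Building on Chen (2023), Yang et al. (2024) follow a preconditioned gradient descent and reach the rate $M_n\sqrt{\log n/(np_n)}$, provided that $np_n$ exceeds $M_n^4$ times a higher power of $\log n$. Han, Luo and Xu (2026) combine one such step with a surrogate likelihood and a level-set estimate. Their result is stated for bounded $M_n$ and here needs $np_n\gg(\log n)^2$.

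The third group uses the leave-one-out method, which Chen et al. (2019) applied to a regularized MLE by induction along a gradient descent. The closest work to ours is Chen, Gao and Zhang (2022). For bounded $M_n$ and $np_n\ge C\log n$, they obtain the optimal rate $\sqrt{\log n/(np_n)}$ for the MLE itself. They first prove a crude uniform bound for a regularized estimate, then transfer it to the MLE through a constrained estimate, and then sharpen it by a further leave-one-out analysis.

In this paper we show that one leave-one-out comparison is enough, if it is made for a constrained estimate and used only at the subjects with the largest and the smallest error. The proof needs no level sets of the error, regularization, gradient descent, preliminary error bound or separate existence argument. It also allows $M_n$ to diverge. The constrained estimate and the deletion of one subject are ideas from the third group, and looking at the extreme subjects goes back to Simons and Yao (1999). Our contribution is the observation that together they give the whole result at once.

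Section 2 states the results and explains the idea. Section 3 discusses their limits. The proofs are in the appendices, and Appendices A and B form the complete proof of uniform consistency.

## 2. Main results

Let $n\ge2$ and fix a positive integer $T$. The numbers of comparisons $t_{ij}=t_{ji}\sim\mathrm{Bin}(T,p_n)$, $i<j$, are independent. Given these, the outcomes are independent and follow (1.1). Let $a_{ij}$ be the number of wins of $i$ over $j$, with $t_{ii}=a_{ii}=0$. The MLE $\hat{\boldsymbol u}$ maximizes

$$\prod_{i\ne j}\left(\frac{\hat u_i}{\hat u_i+\hat u_j}\right)^{a_{ij}}$$

over positive vectors, under the normalization $\hat u_0=u_0=1$. Write $\|\cdot\|$ for the Euclidean norm, and put

$$\Delta u_i=\frac{\hat u_i-u_i}{u_i},\qquad \delta_n=M_n\sqrt{\frac{\log n}{np_n}},\qquad d=Tnp_n,$$

$$t_i=\sum_jt_{ij},\qquad Q(z)=\sum_{i<j}t_{ij}(z_i-z_j)^2 .$$

We need the following standard property of the comparison graph.

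**Lemma 1.** *If $d\ge100\log n$, then with probability at least $1-4n^{-3}$,*

$$\frac d4\le t_i\le2d\ \text{ for all }i,\qquad Q(z)\ge\frac d{64}\|z\|^2\ \text{ whenever }\sum_iz_i=0.\tag{2.1}$$

**Remark 1.** The second inequality is the usual spectral gap of an Erdős–Rényi graph. It could be quoted from the matrix Chernoff bound (Tropp (2015), Section 5.3). We prove it in Appendix A so that no work is hidden in a citation.

### 2.1. Uniform consistency

**Theorem 2.1.** *There is a constant $C_0$, depending only on $T$, with the following property. If $\delta_n\le1/C_0$, then with probability at least $1-8n^{-3}$ the MLE exists, is unique and satisfies*

$$\max_{i=0,\dots,n-1}|\Delta u_i|\le C_0\,\delta_n.\tag{2.2}$$

**Remark 2.** The idea is as follows. Maximize the likelihood over centered vectors of log-errors whose range is at most 1.

The subject with the largest error can always be moved down without violating the constraint. Its likelihood equation therefore survives as an inequality, which says that its error is close to the average error of its opponents.

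That average is close to zero. Indeed, deleting the subject changes the estimate only slightly, and after the deletion its opponents are an independent random sample from a bounded vector with mean zero.

The same holds for the smallest error. So the constraint is inactive, and the constrained estimate is the MLE.

The theorem of Han et al. (2020) is an immediate consequence.

**Corollary 1.** *If $M_n^2\Delta_n\to0$, then the MLE exists and is unique with probability tending to 1, and*

$$\max_{i=0,\dots,n-1}|\Delta u_i|=O_p(M_n^2\Delta_n)=o_p(1).$$

*Proof.* Since $s(\log s)^2<1$ on $(0,1]$, the hypothesis forces $np_n>1$ for large $n$. Then $0<\log(np_n)\le\log n$, so $\delta_n\le M_n\Delta_n\le M_n^2\Delta_n\to0$. Apply Theorem 2.1. ∎

**Remark 3.** For bounded $M_n$, Theorem 2.1 gives uniform consistency as soon as $np_n/\log n\to\infty$, with the rate of Chen, Gao and Zhang (2022).

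### 2.2. Asymptotic normality

Let $v_i=\sum_jt_{ij}p_{ij}p_{ji}$. For $r\ge1$, let $\boldsymbol S_r$ be the $r\times r$ matrix with entries $I(i=j)/v_i+1/v_0$, $1\le i,j\le r$.

**Theorem 2.2.** *If*

$$\gamma_n:=\frac{M_n^3\log n}{\sqrt n\,p_n}\to0,\tag{2.3}$$

*then for each fixed $r$, the vector $\boldsymbol S_r^{-1/2}(\Delta u_1,\dots,\Delta u_r)^\top$ converges in distribution to $N(0,\boldsymbol I_r)$.*

**Remark 4.** Theorem 2.2 of Han et al. (2020) has the same conclusion under the condition $(M_n/p_n)(\log n)^{1/5}n^{-1/10}\to0$. That condition implies (2.3), because $\gamma_n\le(M_n/p_n)^3n^{-1/2}\log n$.

## 3. Discussion

The proof relies on the independence of one subject's opponents from the rest of the data. It therefore does not replace the arguments of Han, Xu and Chen (2023), Han, Luo and Xu (2026) or Yang and Ma (2026) for general comparison graphs.

We do not claim that the dependence on $M_n$ in (2.2) is optimal. For existence of the MLE alone, Han et al. (2020) show that the weaker condition $M_n\log n/(np_n)\to0$ suffices. For bounded $M_n$, Gao, Shen and Zhang (2023) prove asymptotic normality on much sparser graphs than (2.3) allows.

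## Appendix A: Proof of Lemma 1

We use Bernstein's inequality (see Boucheron, Lugosi and Massart (2013), Chapter 2). If $X$ is a sum of independent random variables, each within 1 of its mean, and $\operatorname{Var}X\le v$, then

$$P(|X-EX|\ge s)\le2\exp\left\{-\frac{s^2}{2v+2s/3}\right\},\qquad s>0.\tag{A.1}$$

In particular, if $\operatorname{Var}X\le d$ and $d\ge100\log n$, then

$$P\big(|X-EX|\ge3\sqrt{d\log n}\big)\le2n^{-4}.\tag{A.2}$$

*Proof of Lemma 1. Step 1.* By (A.2), all $t_i\le2d$ except with probability $2n^{-3}$. For a set $S$ of $k\le n/2$ subjects, $t(S)=\sum_{i\in S,\,j\notin S}t_{ij}$ is binomial with mean $\mu\ge kd/2$. Taking $v=\mu$ and $s=\mu/2$ in (A.1) gives

$$P\big(t(S)<kd/4\big)\le2e^{-kd/20}\le2n^{-5k}.$$

There are at most $n^k$ such sets. So, except with probability $\sum_{k\ge1}2n^{-4k}\le2n^{-3}$, we have $t(S)\ge d|S|/4$ whenever $|S|\le n/2$. Singletons give $t_i\ge d/4$.

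*Step 2.* The rest is the classical proof of Cheeger's inequality (Dodziuk (1984), Alon (1986)). If $f\ge0$ has at most $n/2$ nonzero entries, then

$$\frac d4\|f\|^2\le\int_0^\infty t(\{i:f_i^2>s\})\,\mathrm ds=\sum_{i<j}t_{ij}|f_i^2-f_j^2|\le\sqrt{Q(f)}\,\sqrt{4d\|f\|^2}.$$

The last step is the Cauchy–Schwarz inequality, with $(f_i+f_j)^2\le2f_i^2+2f_j^2$ and $t_i\le 2d$. Thus $Q(f)\ge d\|f\|^2/64$.

Given $z$ with sum zero and median $m$, apply this to $f=(z-m)_+$ and $g=(m-z)_+$. Since $Q(z)\ge Q(f)+Q(g)$ and $\|f\|^2+\|g\|^2=\sum_i(z_i-m)^2\ge\|z\|^2$, we obtain (2.1). ∎

## Appendix B: Proof of uniform consistency

Put $\pi_{ij}(s)=u_ie^s/(u_ie^s+u_j)$ and $\varepsilon_i=\sum_j(a_{ij}-t_{ij}p_{ij})$. The log-likelihood of the merits $(u_ie^{x_i})_i$ is

$$\ell(x)=\sum_{i\ne j}a_{ij}\log\pi_{ij}(x_i-x_j).$$

It is unchanged when a constant is added to all the $x_i$. Differentiation gives

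$$\partial_i\ell(x)=\varepsilon_i-\sum_jt_{ij}\big[\pi_{ij}(x_i-x_j)-\pi_{ij}(0)\big],\tag{B.1}$$

$$-z^\top\nabla^2\ell(x)\,z=\sum_{i<j}t_{ij}\,\pi_{ij}'(x_i-x_j)\,(z_i-z_j)^2.\tag{B.2}$$

Here $\pi'_{ij}(s)=q/(1+q)^2$ with $q=e^su_i/u_j$, so

$$\pi_{ij}'(s)\ge\frac1{4eM_n}\ge\frac1{11M_n}\qquad\text{for }|s|\le1.\tag{B.3}$$

Let $\hat x$ maximize $\ell$ over the compact convex set

$$B=\Big\{x:\ \sum_ix_i=0,\ \ \max_ix_i-\min_ix_i\le1\Big\}\subset[-1,1]^n .$$

Let $\ell^{(i)}$ be $\ell$ without the comparisons involving $i$. Let $y^{(i)}$ be a maximizer of $\ell^{(i)}$ over $B$, selected as a function of the remaining comparisons only.

**Lemma 2.** *If $d\ge100\log n$, then with probability at least $1-4n^{-3}$, for all $i$,*

$$|\varepsilon_i|\le3\sqrt{d\log n},\qquad\Big|\sum_jt_{ij}\,y^{(i)}_j\Big|\le3\sqrt{d\log n}+T.\tag{B.4}$$

### B.1. Proof of Theorem 2.1

We will take $C_0\ge10$, so that $d\ge100\log n$. Then (2.1) and (B.4) both hold with probability at least $1-8n^{-3}$, and we work on this event.

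*Step 1: deleting a subject changes little.* Fix $i$ and write $y=y^{(i)}$. The difference $\ell-\ell^{(i)}$ has one term for each of the $t_i$ comparisons of subject $i$. Each term is a 1-Lipschitz function of some $x_i-x_j$, which lies in $[-1,1]$ on $B$. Since $\ell^{(i)}(\hat x)\le\ell^{(i)}(y)$, it follows that

$$\ell(\hat x)-\ell(y)\le2t_i\le4d.$$

On the other hand, $\nabla\ell(\hat x)^\top(y-\hat x)\le0$ by the optimality of $\hat x$. Taylor's theorem with (B.2), (B.3) and (2.1) then gives

$$\ell(\hat x)-\ell(y)\ge\frac{Q(y-\hat x)}{22M_n}\ge\frac{d\,\|y-\hat x\|^2}{1408M_n}.$$

Hence $\|y-\hat x\|\le76\sqrt{M_n}$. By (B.4), the Cauchy–Schwarz inequality and $\sum_jt_{ij}^2\le2Td$,

$$\Big|\sum_jt_{ij}\hat x_j\Big|\le3\sqrt{d\log n}+T+76\sqrt{2TdM_n}\qquad\text{for every }i.\tag{B.5}$$

*Step 2: the extreme subjects.* Let $\hat x_i$ be a largest coordinate of $\hat x$. Lowering it slightly and recentering gives another point of $B$, so $\partial_i\ell(\hat x)\ge0$. All the differences $\hat x_i-\hat x_j$ lie in $[0,1]$, so (B.1) and (B.3) give

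$$0\le\sum_jt_{ij}(\hat x_i-\hat x_j)\le11M_n\,\varepsilon_i .$$

At a smallest coordinate, the same argument gives both inequalities reversed. In either case,

$$t_i|\hat x_i|\le11M_n|\varepsilon_i|+\Big|\sum_jt_{ij}\hat x_j\Big|.$$

By (B.4) and (B.5), the right side is at most $M_n\sqrt{d\log n}$ times a constant depending only on $T$. Since $t_i\ge d/4$, there is a constant $C_1=C_1(T)$ such that

$$\max_i\hat x_i-\min_i\hat x_i\le C_1\delta_n.\tag{B.6}$$

*Step 3: the constraint is inactive.* Take $C_0=\max(10,2C_1)$. Then $C_1\delta_n\le1/2$, so $\hat x$ is a local maximizer of $\ell$ on the hyperplane $\sum_ix_i=0$. By (B.2) and (2.1), $\ell$ is strictly concave there, so $\hat x$ is its unique global maximizer on that hyperplane.

The MLE therefore exists, is unique and equals $\hat u_i=u_ie^{\hat x_i-\hat x_0}$. Since $|e^s-1|\le2|s|$ for $|s|\le1$, (B.6) gives (2.2). ∎

Step 1 is a form of the familiar stability argument for strongly convex objectives; see Bousquet and Elisseeff (2002).

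### B.2. Proof of Lemma 2

Regard each pair as having $T$ independent trials, each of which produces a comparison with probability $p_n$. Then $\varepsilon_i$ is a sum of $T(n-1)$ independent centered variables, each bounded by 1 and of variance at most $p_n$. So (A.2) applies to it.

Next, condition on the comparisons not involving $i$. This fixes $y=y^{(i)}\in[-1,1]^n$ and does not affect the trials of subject $i$. So (A.2) also applies to $\sum_jt_{ij}y_j$. Its conditional mean is $Tp_n\sum_{j\ne i}y_j=-Tp_ny_i$, which is at most $T$ in absolute value. A union bound over these $2n$ sums finishes the proof. ∎

## Appendix C: Proof of asymptotic normality

As in Simons and Yao (1999), we approximate the error of subject $i$ by $\eta_i=\varepsilon_i/v_i$. For $n\ge3$ we have $\delta_n\le\gamma_n$, so the event of Section B.1 has probability tending to 1. Put $w_{ij}=t_{ij}p_{ij}p_{ji}$. Under (2.1),

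$$\frac{t_{ij}}{4M_n}\le w_{ij}\le\frac{t_{ij}}4\le\frac T4,\qquad\frac d{16M_n}\le v_i\le\frac d2,$$

and $d/M_n\to\infty$.

*Step 1: linearization.* Let $z$ be the vector $\hat x-\eta$, centered to have sum zero. Expand the equations $\partial_i\ell(\hat x)=0$ using (B.1), (B.6) and $|\pi_{ij}''|\le1$. On the event of Section B.1 this gives, uniformly in $i$,

$$\rho_i:=\sum_jw_{ij}(z_i-z_j)=\sum_jw_{ij}\eta_j+O(M_n^2\log n).\tag{C.1}$$

Given a graph $(t_{ij})$ satisfying (2.1), any combination $\sum_jb_j\varepsilon_j$ has mean zero and variance

$$\sum_{j<k}w_{jk}(b_j-b_k)^2\le2\sum_jv_jb_j^2.$$

Hence $\sum_jw_{ij}\eta_j$ has conditional second moment at most $2\sum_jw_{ij}^2/v_j\le4TM_n$. By Markov's inequality, $\rho_i=O_p(M_n^2\log n)$ for each fixed $i$, and $\|\rho\|=O_p(\sqrt n\,M_n^2\log n)$.

By (2.1),

$$z^\top\rho=\sum_{i<j}w_{ij}(z_i-z_j)^2\ge\frac{d\,\|z\|^2}{256M_n},$$

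so $\|z\|=O_p(\gamma_n)$. Since $v_iz_i=\rho_i+\sum_jw_{ij}z_j$ and $\sum_jw_{ij}^2\le Tv_i$, for each fixed $i$ we get

$$\sqrt{v_i}\,|z_i|\le\frac{|\rho_i|}{\sqrt{v_i}}+\sqrt T\,\|z\|=O_p(\gamma_n).$$

Moreover, $\Delta u_i=\hat x_i-\hat x_0+O_p(\delta_n^2)$ and $\sqrt d\,\delta_n^2=O(\gamma_n)$. Writing $\zeta_i=\varepsilon_i/\sqrt{v_i}$, we conclude that

$$\Delta u_i=\frac{\zeta_i+o_p(1)}{\sqrt{v_i}}-\frac{\zeta_0+o_p(1)}{\sqrt{v_0}},\qquad i=1,\dots,r,\tag{C.2}$$

where the last $o_p(1)$ term is the same for all $i$.

*Step 2: the limit.* Condition on any sequence of graphs satisfying (2.1). Removing the comparisons among subjects $0,\dots,r$ changes each of $\varepsilon_0,\dots,\varepsilon_r$ by at most $rT$. It leaves $r+1$ independent sums of bounded independent centered variables, with variances $v_i-O(1)\to\infty$. By the central limit theorem, $\zeta=(\zeta_0,\dots,\zeta_r)^\top$ converges conditionally to $N(0,\boldsymbol I_{r+1})$.

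Equation (C.2) reads $(\Delta u_1,\dots,\Delta u_r)^\top=\boldsymbol A(\zeta+o_p(1))$, where $\boldsymbol A$ depends only on the graph and $\boldsymbol A\boldsymbol A^\top=\boldsymbol S_r$. The matrix $\boldsymbol S_r^{-1/2}\boldsymbol A$ thus has orthonormal rows. Since characteristic functions converge uniformly on compact sets, $\boldsymbol S_r^{-1/2}\boldsymbol A\zeta$ converges to $N(0,\boldsymbol I_r)$, conditionally and hence unconditionally. The remainder $\boldsymbol S_r^{-1/2}\boldsymbol A\,o_p(1)$ is $o_p(1)$, which proves Theorem 2.2. ∎
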